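\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sph}{\mathsf{Sph}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\avg}{\mathsf{avg}\,}
\newcommand{\innr}[1]{\langle #1 \rangle}

\begin{document}

\title{Every List-Decodable Code Contains\\ a Compressed Sensing Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a binary code that is list decodable at radius $1/2-\eps$
has a subcode of almost the same rate whose codewords, used as the
columns of a measurement matrix, allow stable recovery of all
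$\Omega(1/\eps^2)$-sparse vectors. At this sparsity the matrix obeys the
lower inequality of the Restricted Isometry Property (RIP) with an
arbitrarily small constant, and it embeds sparse vectors from $\ell_2$
into $\ell_1$ with constant distortion. The upper inequality, in
contrast, can fail for all large subcodes beyond sparsity $O(1/\eps)$.
This settles a question of Cheraghchi (2011). We also revisit the
connection between $L$-wise distance and RIP proposed in that work. We
show that it fails for the code as a whole, but holds for a subcode under
a much weaker hypothesis and without a logarithmic loss.
\end{abstract}

\section{Introduction}

Suppose that an unknown vector $x\in\R^N$ has at most $k$ nonzero
entries and that we observe only $Mx$, where $M$ has $n\ll N$ rows. If
$M$ nearly preserves the length of every sparse vector, which is the
\emph{Restricted Isometry Property} (RIP), then $x$ can be recovered by
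$\ell_1$ minimization, even from noisy observations \cite{CRT}. When the
entries of $M$ are $\pm1/\sqrt n$, its columns form a binary code. One
would like to know which coding-theoretic properties account for its
quality as a measurement matrix.

Arguments based on minimum distance stop at $k\approx\sqrt n$. To go
further, Cheraghchi \cite{Che} introduced the \emph{$L$-wise distance},
the least average distance within a set of $L$ codewords. He showed that
RIP of order $L$ gives $L$-wise distance $1/2-O(1/L)$, and that this in
turn gives list decodability at radius $1/2-O(1/\sqrt L)$. Cheraghchi,
Guruswami and Velingker \cite{CGV} extended these implications to larger
alphabets, and Wootters \cite{Woo} observed that an $\ell_1$ bound can
take the place of RIP.

We are concerned with the two converse implications. For the first,
\cite{Che} asserts that two-sided control of average distances, at every
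scale up to $L$, gives back RIP with a loss of $\log L$ in the constant.
The second, from list decoding to RIP, is posed there as a question. The
only result on it that we know of is the weak converse in the same paper,
which loses a square: from radius $1/2-\eps$ it derives average distance
$1/2-O(\eps)$, the value that corresponds to sparsity $1/\eps$ rather
than $1/\eps^2$.

We will see that both converses are false for the code as a whole, and
that the situation changes if we may \emph{expurgate}, that is, discard
codewords. Fix any $\theta<1$. Out of $N$ codewords, with list size $L$,
we keep about $(N/L)^\theta$. When $L$ and $1/\eps$ are $N^{o(1)}$, this
costs an arbitrarily small fraction of the rate. A one-sided bound
$1/2-O(1/L)$ on the $L$-wise distance, at a single scale, then yields RIP
of order $\Omega(L)$ with any prescribed constant
(Theorem~\ref{thm:avg}). Our main result, Theorem~\ref{thm:main}, weakens
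the hypothesis all the way to list decodability at radius $1/2-\eps$. It
still obtains the lower RIP inequality and stable recovery at sparsity
$\Omega(1/\eps^2)$. Theorem~\ref{thm:neg} shows that the upper inequality
cannot be added. Our subcodes are chosen at random, so these are
structural results and not explicit constructions.

Section~\ref{sec:comb} gives the definitions and the expurgation lemma
behind both positive results. Section~\ref{sec:avg} treats $L$-wise
distance. Section~\ref{sec:indep} compares sums of codewords of a
list-decodable code with sums of independent signs, and
Section~\ref{sec:main} uses the comparison to prove the main theorem.
Section~\ref{sec:neg} contains the matching negative results, and
Section~\ref{sec:concl} lists some open problems.

\subsection{Notation}

We regard a binary word as a function $c\colon[n]\to\{-1,+1\}$. For
$g,h\colon[n]\to\R$, we write $\avg g$ for the mean of $g$, and set
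$\innr{g,h}:=\avg gh$ and $|g|_p:=(\avg|g|^p)^{1/p}$. Two words at
relative distance $d$ thus have inner product $1-2d$. Coefficient vectors
carry the usual unnormalized norms $\|x\|_p$, with $\|x\|:=\|x\|_2$, and
$x_E$ is $x$ with the entries outside $E$ set to zero.

For a code $\C$, the matrix $\Sph(\C)$ has columns $c/\sqrt n$,
$c\in\C$. For $x\in\R^\C$ we put
\[
F_x:=\sum_{c\in\C}x_c\,c,\qquad\text{so that}\quad
\|\Sph(\C)x\|=|F_x|_2 .
\]
The matrix $A$ has entries $\innr{c,c'}$ off the diagonal and zeros on
it. We let $\sgn(0):=1$, and $[t]_H$ is the point of $[-H,H]$ nearest to
$t$. Throughout, $\theta\in(0,1)$ is fixed and
$r:=\lceil1/(1-\theta)\rceil$. Constants implied by $O(\cdot)$ and
$\Omega(\cdot)$ may depend on $\theta$ and on nothing else.

\section{Combinatorics of Expurgation}\label{sec:comb}

These are the three properties that we compare.

\begin{defn}
The \emph{isometry constant} $\delta_k(\C)$ is the largest spectral norm
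of a principal submatrix of $A$ of order at most $k$. Equivalently, it is
the least $\delta$ such that
$(1-\delta)\|x\|^2\le|F_x|_2^2\le(1+\delta)\|x\|^2$ for all $k$-sparse
$x$.
\end{defn}

In the terminology of \cite{Che}, $\Sph(\C)$ then satisfies RIP-2 of
order $k$ with constant $\delta_k(\C)$.

\begin{defn}
For $2\le L\le|\C|$, the \emph{$L$-wise distance} $\dist_L(\C)$ is the
minimum, over all sets of $L$ codewords, of the average relative distance
between distinct members of the set. The code is \emph{$L$-wise
$\eta$-biased} if all these averages are within $\eta$ of $1/2$.
\end{defn}

\begin{defn}
A code $\C$ is \emph{$(L,1/2-\eps)$-list decodable} if for every
$w\in\{\pm1\}^n$, fewer than $L$ codewords $c$ satisfy
$\innr{c,w}\ge2\eps$.
\end{defn}

Random subcodes are a familiar device for avoiding a limited family of
lists (see, e.g., \cite{Gur}). The lists that we avoid are centered at
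combinations of words of the subcode itself.

\begin{defn}
Let $|\C|=N$, let $D\ge1$ be an integer, and let $1\le k\le\infty$. A
\emph{combination} is a finite sum $\sum_{i\le j}a_ic_i$ with
$0\le j\le k$, $c_i\in\C$, and nonzero integers $|a_i|\le D$. A
\emph{list assignment of density $\rho$} associates with each combination
$P$ a set $\Lambda(P)\subseteq\C$ of size at most $\rho N$, in such a way
that $c\in\Lambda(c)$ for all $c\in\C$.

To \emph{scan} a sequence $(a_1,c_1),\dots,(a_j,c_j)$, start from
$P_0:=0$. If $c_i\in\Lambda(P_{i-1})$, we say that step $i$ is
\emph{skipped} and set $P_i:=P_{i-1}$. Otherwise we set
$P_i:=P_{i-1}+a_ic_i$.
\end{defn}

\begin{lem}\label{lem:exp}
For any list assignment of density $\rho$, there is a subcode
$\C'\subseteq\C$ of size at least $\lfloor\rho^{-\theta}/(80D)\rfloor$
with the following properties.
\begin{enumerate}
\item[(E1)] $c'\notin\Lambda(c)$ for all distinct $c,c'\in\C'$.
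\item[(E2)] If $P=\pm c_1\pm\dots\pm c_f$, where $1\le f\le k$ and the
$c_i\in\C'$ may repeat, then fewer than $rf$ other words of $\C'$ lie in
$\Lambda(P)$.
\item[(E3)] In every scan of $j$ distinct words of $\C'$, where
$1\le j\le k$, fewer than $\theta j$ steps are skipped.
\end{enumerate}
\end{lem}

\begin{proof}
Let $m:=2\lfloor\rho^{-\theta}/(80D)\rfloor$. We may assume $m>0$, so
that $\rho<1$. Draw $m$ independent uniform samples from $\C$. For now we
distinguish samples by their indices.

There are at most $(2m)^f$ signed sums of $f$ samples. Any $rf$ further
samples all lie in the list of a given sum with probability at most
$\rho^{rf}$. Since $\theta(r+1)\le r$, we have
$m^{r+1}\rho^r\le40^{-2}$. Hence (E2) fails with probability at most
$\sum_{f\ge1}(2m^{r+1}\rho^r)^f\le1/799$.

There are at most $(2Dm)^j$ scans of length $j$. In each of them, a step
is skipped with probability at most $\rho$ conditioned on the earlier
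steps. So $\theta j$ or more steps are skipped with probability at most
$2^j\rho^{\theta j}$, and (E3) fails with probability at most
$\sum_{j\ge1}(4Dm\rho^\theta)^j\le1/9$.

The expected number of ordered pairs of samples violating (E1) is at most
$m^2\rho\le m/40$, so this number exceeds $m/2$ with probability at most
$1/20$. Fix an outcome that avoids all three events, and delete one
sample from each violating pair. The remaining samples are distinct
words, because $c\in\Lambda(c)$, and deletion preserves (E2) and (E3).
\end{proof}

The two assignments that we use are defined for all real functions $P$
and do not change when $P$ is multiplied by a positive scalar. This lets
us apply (E2) to arbitrary sparse vectors through Maurey's empirical
method \cite{Mau}.

\begin{defn}\label{def:sample}
Let $s$ be an integer with $16r\le s\le k$, and let $x\in\R^{\C'}$ be
$s$-sparse with $0<\|x\|\le1$. Put $f:=\lfloor s/(16r)\rfloor$. Draw
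words $u_1,\dots,u_f$ independently, choosing $c$ with probability
$|x_c|/\|x\|_1$. With $e_c$ denoting the standard basis vectors, the
\emph{sample} of $x$ is
\[
Z:=\frac{\|x\|_1}{f}\sum_{j\le f}\sgn(x_{u_j})\,e_{u_j}.
\]
Its \emph{exceptional set} is
$E(Z):=\{u_1,\dots,u_f\}\cup(\C'\cap\Lambda(F_Z))$.
\end{defn}

By (E2) we always have
\begin{equation}\label{eq:exc}
|E(Z)|\le(r+1)f\le s/8 .
\end{equation}
Moreover, $Z$ is an average of $f$ independent vectors of mean $x$, and
$\|x\|_1^2/f\le32r$. Thus if a linear map $W$ into a Euclidean space
sends $e_c$ to a vector of length at most $b$ for each $c$ in the support
of $x$, then
\begin{equation}\label{eq:var}
\E\|W(Z-x)\|^2\le32r\,b^2 .
\end{equation}

\section{From Average Distance to RIP Subcodes}\label{sec:avg}

Lemmas 21 and 23 of \cite{Che} together state that, for large $L$, a code
that is $\ell$-wise $(\alpha/\ell)$-biased for all $\ell\le2L$ has RIP of
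order $2L$ with constant $O(\alpha\log L)$. The argument invokes the flat
RIP lemma of Bourgain et al.\ \cite{BDFKK} after checking its hypothesis
only for pairs of sets of equal size. Sets of unequal size are in fact
needed, and the true loss is a square root.

\begin{prop}\label{prop:bias}
If $\C$ is $\ell$-wise $(\alpha/\ell)$-biased for all $2\le\ell\le k$,
then $\delta_k(\C)\le8\alpha\sqrt k$. For every $\alpha=2^{-j}$, $j\ge1$,
there is a code of size $1+\alpha^{-2}$ that is $\ell$-wise
$(\alpha/\ell)$-biased for all $\ell$ and has
$\delta_k=\alpha\sqrt{k-1}$ for all $1\le k\le1+\alpha^{-2}$.
\end{prop}

\begin{proof}
Restrict to any $k$ codewords and let $q(S):=\one_S^\top A\one_S$. The
hypothesis gives $|q(S)|\le2\alpha|S|$. From
\[
2\cdot\one_S^\top A\one_{S'}=q(S\cup S')+q(S\cap S')
-q(S\setminus S')-q(S'\setminus S)
\]
we get $|\one_S^\top A\one_{S'}|\le2\alpha(|S|+|S'|)$. Integrating over
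level sets shows that
$|x^\top Ay|\le2\alpha(\|x\|_1\|y\|_\infty+\|x\|_\infty\|y\|_1)$ for
nonnegative $x,y$. Splitting a unit vector into its positive and negative
parts gives the first claim.

For the second, let $n=4^j$. Take the $n$ characters of
$\mathbb F_2^{2j}$ together with the bent function
$(-1)^{y_1y_2+\dots+y_{2j-1}y_{2j}}$. The characters are orthonormal, and
each has inner product $\pm\alpha$ with the bent function. So $A$ is the
adjacency matrix of a star with weights $\pm\alpha$, and
$\delta_k=\alpha\sqrt{k-1}$. Within any $\ell$ words the pairwise inner
products sum to at most $(\ell-1)\alpha$ in absolute value, so the
average distance is within $\alpha/\ell$ of $1/2$.
\end{proof}

At order $k=\alpha^{-2}$ the isometry constant of this code tends to $1$,
although $\alpha\log k$ tends to $0$. A single codeword is responsible,
and we now show that expurgation always helps.

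\begin{thm}\label{thm:avg}
Let $|\C|=N$ and $\dist_L(\C)\ge1/2-\eta$ with $\eta\ge0$. Put
$\tau:=\sqrt{2\eta+1/L}$. There is a subcode $\C'$ of size at least
$\lfloor(N/2L)^\theta/80\rfloor$ such that, for every $k$,
\[
\delta_k(\C')\le161\,\tau\sqrt{rk}+784\,\tau^2k .
\]
\end{thm}

The proof adapts the analysis of random matrices with independent
heavy-tailed columns \cite{ALPT,MP,GLPT,Tik}. It is closest to that of
Tikhomirov \cite{Tik}, who also separates correlated pairs, sparsifies,
and recurses on the size of the support.

\begin{proof}
Since $\delta_k\le k$, we may assume $\tau<1$. The mean $g$ of any $L$
distinct codewords has $|g|_2^2\le1/L+2\eta=\tau^2$. By Cauchy--Schwarz,
fewer than $L$ codewords can therefore satisfy $\innr{c,P}>\tau|P|_2$.
Hence
\[
\Lambda(P):=\{c\in\C\colon|\innr{c,P}|>\tau|P|_2\}
\]
is a list assignment of density $2L/N$. Apply Lemma~\ref{lem:exp} with
$D=1$ and with no bound on the length of combinations. Write
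$\delta_s:=\delta_s(\C')$, with $\delta_0:=0$. By (E1), the entries of
$A$ on $\C'$ are at most $\tau$ in absolute value.

Let $s\ge16r$ and $B:=\sqrt{33r+\delta_s}$. We claim that for every
$s$-sparse $x$ with $\|x\|\le1$, the set
\[
E_x:=\{c\in\C'\colon|(Ax)_c|>4\tau B\}
\]
has size at most $s/4$. For $x\ne0$, let $Z$ be the sample of $x$ and let
$c\in E_x$. By \eqref{eq:var}, we have
$\E|F_Z|_2^2\le1+\delta_s+32r\le B^2$, and $(AZ)_c$ has variance at most
$\tau^2B^2$. With probability at least $1/2$, then, both $|F_Z|_2\le2B$
and $|(AZ)_c|>2\tau B$. If $c$ is not among the drawn words then
$(AZ)_c=\innr{c,F_Z}$, so this event implies $c\in E(Z)$. Taking
expectations in \eqref{eq:exc} proves the claim.

Now let $x,y$ be unit vectors supported on a common set of size at most
$s$. Set $y':=y_{E_x}$ and $x':=x_{E_{y'}}$. Then
\begin{align*}
|y^\top Ax|&\le4\tau B\sqrt s+|y'^\top Ax|\\
&\le8\tau B\sqrt s+|y'^\top Ax'| .
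\end{align*}
The supports of $x'$ and $y'$ have at most $s/2$ elements in total, so
\[
\delta_s\le8\tau\sqrt{s(33r+\delta_s)}+\delta_{\lfloor s/2\rfloor}.
\]
This also holds for $s<16r$, where $\delta_s\le\tau s\le4\tau\sqrt{rs}$.
Summing the geometric series gives
$\delta_k\le28\tau\sqrt{k(33r+\delta_k)}$, and solving for $\delta_k$
completes the proof.
\end{proof}

\begin{coro}
Let $\alpha\ge0$ and $0<\delta<1$. If $\dist_L(\C)\ge1/2-\alpha/L$, then
the subcode above satisfies RIP of order
$\lfloor\Omega(\delta^2L/(1+\alpha))\rfloor$ with constant $\delta$.
\end{coro}

Here $\alpha$ need not be small, and only one inequality at one scale is
assumed. The order $1/\eta$ cannot be improved. Indeed, pad a Hadamard
code so that a $2\eta$ fraction of its coordinates are constant. All
distances become $1/2-\eta$, and every subcode with at least $k$ words
has $\delta_k=2\eta(k-1)$.

\section{From List Decoding to Independent Signs}\label{sec:indep}

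The previous proof, like the results of \cite{ALPT,MP,GLPT,Tik}, needs a
bound on the correlation of codewords with every function of unit
Euclidean norm. List decoding gives such a bound only for bounded
functions. It says nothing about tall spikes on few coordinates. In this
section we show that, after expurgation, the spikes of $F_x$ have little
$\ell_1$ mass.

In this section and the next, $\C$ is an $(L,1/2-\eps)$-list decodable
code of size $N$, and $k\ge1$ is an integer with $0<\eps\sqrt k\le1/2$.

\begin{defn}
For $P\colon[n]\to\R$, let $\Theta(P)$ be the set of $c\in\C$ such that
$|\innr{c,\sgn(P-t)}|\ge2\eps$ for some $t\in\R$. A vector $z$ is
\emph{free} if its support can be ordered as $c_1,\dots,c_j$ so that
$c_i\notin\Theta(\sum_{l<i}z_{c_l}c_l)$ for every $i$.
\end{defn}

If $h$ is monotone and $|h(P)|\le H$ everywhere, then
\begin{equation}\label{eq:mono}
|\innr{c,h(P)}|\le2\eps H\qquad\text{for all }c\notin\Theta(P).
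\end{equation}
To see this, write $h(P)=H\,\E_u\,\sgn(h(P)-u)$ with $u$ uniform in
$[-H,H]$. Each function in this average has the form $\pm\sgn(P-t)$.

We fix the constants
\[
D:=\Big\lceil\sqrt{\tfrac{k}{\theta(1-\theta)}}\Big\rceil,\quad
\gamma:=\sqrt{\theta(2-\theta)},\quad K:=\frac1{1-\gamma},
\]
noting that $\gamma<1$. A combination takes at most $2kD+1\le3kD$ values,
and so has at most $3kD$ threshold functions up to sign. Thus $\Theta$ is
a list assignment of density $6kDL/N$. From now on $\C'$ is the subcode
that Lemma~\ref{lem:exp} provides for it, and all vectors are indexed by
$\C'$. We have
\begin{equation}\label{eq:size}
|\C'|\ge\Big\lfloor\frac{(N/L)^\theta}{480\,kD^2}\Big\rfloor
=\big\lfloor\Omega\big((N/L)^\theta/k^2\big)\big\rfloor ,
\end{equation}
and by (E1) the entries of $A$ are at most $2\eps$ in absolute value.

Let $X_z:=\sum_c\sigma_cz_c$, where the $\sigma_c$ are independent
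uniform signs. Lindeberg's replacement method shows that for free $z$,
the values of $F_z$ are distributed much like $X_z$.

\begin{lem}\label{lem:repl}
Let $z$ be free. Let $\phi\colon\R\to\R$ be convex, and
$\lambda$-Lipschitz on $[-\|z\|_1,\|z\|_1]$. Then
$|\avg\phi(F_z)-\E\phi(X_z)|\le2\eps\lambda\|z\|_1$.
\end{lem}

\begin{proof}
Order the support as in the definition, and write $z_i:=z_{c_i}$ and
$P_i:=\sum_{l\le i}z_lc_l$. Define
\begin{align*}
\phi_i(t)&:=\E\,\phi\big(t+\textstyle\sum_{l>i}\sigma_lz_l\big),\\
h_i(t)&:=\tfrac12\big(\phi_i(t+z_i)-\phi_i(t-z_i)\big).
\end{align*}
Since $c_i$ takes the values $\pm1$, we have pointwise
\[
\phi_i(P_i)=\phi_{i-1}(P_{i-1})+c_i\,h_i(P_{i-1}).
\]
The function $h_i$ is monotone because $\phi_i$ is convex, and
$|h_i(P_{i-1})|\le\lambda|z_i|$. By \eqref{eq:mono}, the mean of the last
term is at most $2\eps\lambda|z_i|$ in absolute value. Now sum over $i$,
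using $\phi_0(P_0)=\E\phi(X_z)$ and $\phi_j(P_j)=\phi(F_z)$.
\end{proof}

\begin{lem}\label{lem:decomp}
Every $k$-sparse $x$ with $\|x\|\le1$ can be written as
$\sum_{i\ge0}\gamma^iz^{(i)}$, where each $z^{(i)}$ is free, has norm at
most $1$, and is supported within the support of $x$.
\end{lem}

\begin{proof}
Nonnegative multiples of free vectors are free. It is therefore enough to
find, for a unit vector $x$, one such $z$ with $\|x-z\|\le\gamma$, and
then to iterate on the remainder.

Order the support so that $|x_1|\ge|x_2|\ge\cdots$. Let $a_i$ be $Dx_i$
rounded towards zero. The indices with $a_i\ne0$ form an initial segment,
which we scan. Put $z_i:=a_i/D$ at the steps that are not skipped, and
$z_i:=0$ elsewhere. Then $z$ is free and $\|z\|\le1$.

By (E3), at most $\theta j$ of the first $j$ indices are skipped, for
every $j$. As $x_i^2$ is nonincreasing, summation by parts bounds the sum
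of $x_i^2$ over the skipped indices by $\theta$. At every other index
$|x_i-z_i|\le1/D$. Hence $\|x-z\|^2\le\theta+k/D^2\le\gamma^2$.
\end{proof}

The lemma expresses $x$ as a convex combination of the vectors
$Kz^{(i)}$. Jensen's inequality and Lemma~\ref{lem:repl} now give the
following.

\begin{coro}\label{cor:dom}
Let $x$ be $s$-sparse, with $s\le k$ and $\|x\|\le1$. If $\phi$ is
convex, and $\lambda$-Lipschitz on $[-K\sqrt s,K\sqrt s]$, then
\[
\avg\phi(F_x)\le\sup_{\|z\|\le1}\E\phi(KX_z)+2K\lambda\eps\sqrt s .
\]
\end{coro}

We record two instances. Taking $\phi(t)=|t|^p$ with $1\le p\le2$ gives
\begin{equation}\label{eq:mom}
|F_x|_p^p\le K^p\,(1+2p\,\eps s^{p/2}).
\end{equation}
For $1\le s\le k$, define
\[
\beta_s:=\eps\sqrt s\le\tfrac12,\qquad
H_s:=12K\sqrt{r\ln(1/\beta_s)}\ge4\sqrt r .
\]
Hoeffding's inequality gives $\E(|X_z|-u)_+\le2e^{-u^2/2}$ for $u\ge1$.
Taking $\phi(t)=(|t|-H_s)_+$, we therefore obtain
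\begin{equation}\label{eq:tail}
\avg(|F_x|-H_s)_+\le4K\beta_s .
\end{equation}

\section{From List Decoding to Sparse Recovery}\label{sec:main}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\C$ be an $(L,1/2-\eps)$-list decodable binary code of size $N$, let
$\theta\in(0,1)$, and let $\beta:=\eps\sqrt k\in(0,1/2]$. There is a
subcode $\C'$ of size $\lfloor\Omega((N/L)^\theta/k^2)\rfloor$ such that
every $k$-sparse unit vector $x\in\R^{\C'}$ satisfies
\begin{enumerate}
\item[(a)] $\|\Sph(\C')x\|^2\ge1-O\big(\beta\sqrt{\ln(1/\beta)}\big)$;
\item[(b)] $|F_x|_p^p=O(1+\eps k^{p/2})$ for all $1\le p\le2$, and in
particular $|F_x|_1=O(1)$;
\item[(c)] $|F_x|_1=\Omega(1)$, provided that $\beta\le\beta_\ast$ for a
constant $\beta_\ast>0$ depending only on $\theta$.
\end{enumerate}
\end{thm}

The size bound is \eqref{eq:size}, and (b) is \eqref{eq:mom}. For
matrices with independent rows, lower isometry bounds are known to need
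weaker assumptions than upper ones (see \cite{LM}). In our setting the
rows are arbitrary. We will show that $F_x$, once clipped, behaves like
an isometric image of $x$, however much Euclidean mass the spikes carry.
The tool that prevents spikes from aligning with sampling errors is the
little Grothendieck theorem (see \cite[Section~5]{Pis}), which we use in
the following form.

\begin{lem}[Grothendieck]\label{lem:gro}
Let $T$ be a linear map from real functions on $[n]$ to a Euclidean
space, with $\|Tg\|\le U|g|_\infty$ for all $g$. For every random
function $g$ with finitely many outcomes,
\[
\E\|Tg\|^2\le\tfrac\pi2\,U^2\max_{i\in[n]}\E\,g(i)^2 .
\]
\end{lem}

For $1\le s\le k$, consider the form
\[
Q_s(x,y):=\innr{[F_x]_{H_s},F_y}-x^\top y ,
\]
which is linear in $y$. Let $\Delta_s$ be the supremum of $|Q_s(x,y)|$
over all $x,y$ of norm at most $1$ that are supported on a common set of
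size at most $s$. The key step is that $Q_s(x,\cdot)$ essentially depends
on only a small fraction of the coordinates.

\begin{lem}\label{lem:key}
Let $16r\le s\le k$, let $S\subseteq\C'$ with $|S|\le s$, and let
$x\in\R^S$ with $\|x\|\le1$. There is a set $E\subseteq S$ of size at
most $s/8$ such that for all $y\in\R^S$ with $\|y\|\le1$,
\[
|Q_s(x,y)-Q_s(x,y_E)|=O(\beta_sH_s).
\]
\end{lem}

\begin{proof}
Assume $x\ne0$, and abbreviate $\beta:=\beta_s$ and $H:=H_s$. Define
$Tg:=(\innr{c,g})_{c\in S}$. Then $Q_s(x,y)=v^\top y$, where
\[
v:=T[F_x]_H-x .
\]
We must find $E$ with $\|v_{S\setminus E}\|=O(\beta H)$.

The norm $\|Tg\|$ is the supremum of $\innr{F_y,g}$ over unit vectors
$y\in\R^S$. From \eqref{eq:mom} with $p=1$, and from \eqref{eq:tail}, we
get the two bounds
\begin{align}
\|Tg\|&\le2K|g|_\infty,\label{eq:T1}\\
\|Tg\|&\le H|g|_1+4K\beta|g|_\infty.\label{eq:T2}
\end{align}
Let $J:=\{i\colon|F_x(i)|>2H\}$, and let $\bar J$ be its complement. By
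\eqref{eq:tail}, $|\one_J|_1\le4K\beta/H$.

Let $Z$ be the sample of $x$, and set $\xi:=F_Z-F_x$ and
$w:=[F_Z]_{3H}$. Note that $J$ does not depend on $Z$. Checking on $J$
and on $\bar J$ separately, we have the identity
\[
w=[F_x]_H+\xi+g_1+g_2+g_3,
\]
where
\begin{align*}
g_1&:=(F_x-[F_x]_H)\one_{\bar J}+(w-[F_x]_H)\one_J,\\
g_2&:=-\xi\one_J,\qquad g_3:=(w-F_Z)\one_{\bar J}.
\end{align*}
Also $T\xi=(Z-x)+A_S(Z-x)$, where $A_S$ is the principal submatrix of $A$
on $S$. Therefore
\begin{equation}\label{eq:split}
Tw-Z=v+A_S(Z-x)+Tg_1+Tg_2+Tg_3 .
\end{equation}
We bound the last four terms in turn.

First, the columns of $A_S$ have length at most $2\eps\sqrt s=2\beta$. So
$\E\|A_S(Z-x)\|^2=O(\beta^2)$ by \eqref{eq:var}.

Second, $|g_1|_\infty\le4H$, and
$|g_1|_1\le4K\beta+4H|\one_J|_1\le20K\beta$ by \eqref{eq:tail}. So
$\|Tg_1\|\le36K\beta H$ by \eqref{eq:T2}.

Third, \eqref{eq:T2} gives $\|T(c\one_J)\|\le8K\beta$ for every word $c$.
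Applying \eqref{eq:var} to the linear map $y\mapsto T(F_y\one_J)$ yields
$\E\|Tg_2\|^2=O(\beta^2)$.

Fourth, since $|F_x|\le2H$ on $\bar J$, we have
$|g_3|\le(|\xi|-H)_+$ pointwise. For each $i$, the value $F_Z(i)$ is an
average of $f$ independent variables bounded by $\|x\|_1$, and
$\|x\|_1^2/f\le32r$. Hoeffding's inequality gives
$\Pr[|\xi(i)|>t]\le2e^{-t^2/(64r)}$. Hence
\begin{align*}
\E\,g_3(i)^2&\le\int_0^\infty4t\,e^{-(t+H)^2/(64r)}\,dt\\
&\le128r\,e^{-H^2/(64r)}\le128r\beta^2 .
\end{align*}
By Lemma~\ref{lem:gro} and \eqref{eq:T1}, $\E\|Tg_3\|^2=O(\beta^2)$.

It follows from \eqref{eq:split} that $\E\|Tw-Z-v\|=O(\beta H)$. Fix an
outcome of $Z$ that attains this bound, and let $E:=S\cap E(Z)$. By
\eqref{eq:exc}, $|E|\le s/8$. For $c\in S\setminus E$ we have $Z_c=0$ and
$c\notin\Theta(F_Z)$. As $w$ is a monotone function of $F_Z$,
\eqref{eq:mono} gives $|(Tw)_c|\le6\eps H$. We conclude that
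$\|v_{S\setminus E}\|\le6\beta H+O(\beta H)$.
\end{proof}

\begin{lem}\label{lem:rec}
$\Delta_k=O(\beta_kH_k)$.
\end{lem}

\begin{proof}
If $s<16r$ then $|F_x|\le\sqrt s\le H_s$, so clipping has no effect. In
this case $Q_s(x,y)=x^\top Ay$ and $\Delta_s\le2\eps s=O(\beta_s)$.

Let $16r\le s\le k$ and $s':=\lfloor s/2\rfloor$. All vectors below have
norm at most $1$ and are supported on one set of size at most $s$. We
write $\approx$ for equality up to $O(\beta_sH_s)$.

By \eqref{eq:tail}, replacing $F_y$ with $[F_y]_{H_s}$ changes
$Q_s(x,y)$ by at most $4K\beta_sH_s$, and the result is symmetric in $x$
and $y$. Hence $Q_s(x,y)\approx Q_s(y,x)$.

Since $s'\ge s/3$ and $\beta_s\le1/2$, we have $H_s\le H_{s'}\le2H_s$.
So $g:=[F_x]_{H_{s'}}-[F_x]_{H_s}$ satisfies $|g|_\infty\le H_s$, and
$|g|_1\le4K\beta_s$ by \eqref{eq:tail}. Now \eqref{eq:T2} gives
$Q_s(x,y)\approx Q_{s'}(x,y)$.

Let $E$ be the set that Lemma~\ref{lem:key} gives for $x$, and let $E'$
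be the one that it gives for $y_E$. Then
\begin{align*}
Q_s(x,y)&\approx Q_s(x,y_E)\approx Q_s(y_E,x)\\
&\approx Q_s(y_E,x_{E'})\approx Q_{s'}(y_E,x_{E'}).
\end{align*}
As $|E\cup E'|\le s/4\le s'$, we obtain
$\Delta_s\le\Delta_{s'}+O(\beta_sH_s)$.

After $i$ halvings starting from $k$ we have
$\beta_s\le2^{-i/2}\beta_k$. The function $t\sqrt{\ln(1/t)}$ is
increasing on $(0,1/2]$, so the total error is at most a constant times
\[
\sum_{i\ge0}2^{-i/2}\beta_k\sqrt{\ln(1/\beta_k)+i}=O(\beta_kH_k).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove (a) and (c). Let $H:=H_k$. For a $k$-sparse unit
vector $x$,
\[
|F_x|_2^2\ge\innr{[F_x]_H,F_x}\ge1-\Delta_k ,
\]
and (a) follows from Lemma~\ref{lem:rec}.

For (c), choose $\beta_\ast$ so that $\Delta_k\le1/2$. Let $\phi$ equal
$|t|^3$ on $[-H,H]$, continued along its tangents outside this interval.
Then $\phi$ is convex and $3H^2$-Lipschitz, and
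$|t|\,[t]_H^2\le\phi(t)\le|t|^3$. Since $\E|X_z|^3\le3$,
Corollary~\ref{cor:dom} gives
$\avg\phi(F_x)\le3K^3+6KH^2\beta=O(1)$. By Cauchy--Schwarz,
\[
\tfrac14\le\innr{[F_x]_H,F_x}^2\le|F_x|_1\cdot\avg\phi(F_x),
\]
which proves (c).
\end{proof}

Recovery follows by the usual block decomposition, as in \cite{CRT}. Let
$\sigma_s(x)$ be the $\ell_1$ distance from $x$ to the set of $s$-sparse
vectors.

\begin{coro}\label{cor:cs}
Let $\C$ be $(L,1/2-\eps)$-list decodable, of size $N$, with $\eps$
sufficiently small in terms of $\theta$. There are a subcode $\C'$ of
size $\lfloor\Omega(\eps^4(N/L)^\theta)\rfloor$ and an integer
$s=\Omega(1/\eps^2)$ such that $M:=\Sph(\C')$ has the following property.
If $\|Mx-y\|\le\nu$, and $\hat x$ minimizes $\|\hat x\|_1$ subject to
$\|M\hat x-y\|\le\nu$, then
\[
\|\hat x-x\|=O\big(\nu+\sigma_s(x)/\sqrt s\big).
\]
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm:main} with
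$k:=\lfloor\beta_\ast^2/\eps^2\rfloor$. Split $v:=\hat x-x$ into blocks
$v_0,v_1,\dots$ of $k$ entries each, in decreasing order of magnitude.
Then $\sum_{j\ge1}\|v_j\|\le\|v\|_1/\sqrt k$. By (c) and (b),
\[
\|v_0\|=O(|F_{v_0}|_1)=O\big(|F_v|_1+\|v\|_1/\sqrt k\big).
\]
Since $|F_v|_1\le\|Mv\|\le2\nu$, we get
$\|v\|=O(\nu+\|v\|_1/\sqrt k)$. The inequality
$\|\hat x\|_1\le\|x\|_1$ implies
$\|v\|_1\le2\sqrt s\,\|v\|+2\sigma_s(x)$. For $s$ a small enough constant
multiple of $k$, the term in $\|v\|$ is absorbed into the left-hand side.
\end{proof}

Let us apply this to the best list-decodable codes, which have rate
$\Omega(\eps^2)$ and list size $O(1/\eps^2)$ \cite{GHSZ,Woo}. Every such
code, once it is long enough, contains a matrix with $N'$ columns that
recovers $s$-sparse vectors from $n=O(s\log N')$ measurements. This is
the number of rows of a random sign matrix in this range of parameters.
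By comparison, the weak converse \cite[Lemma~34]{Che} gives average
distance $1/2-2\eps$, from which even Theorem~\ref{thm:avg} extracts only
sparsity of order $1/\eps$.

The implication can also be reversed. If $|F_x|_1\le U\|x\|$ for all
$k$-sparse $x$, then the code is $(k,1/2-\eps')$-list decodable for every
$\eps'>U/(2\sqrt k)$ \cite[Lemma~6]{Woo}. Up to expurgation and constant
factors, list decoding at radius $1/2-\eps$ is thus equivalent to
embedding the $(1/\eps^2)$-sparse vectors of $\ell_2$ into $\ell_1$ in
the sense of (b) and (c).

\section{List Decoding and the Upper Isometry Bound}\label{sec:neg}

Question~33 of \cite{Che} concerns codes that are
$(\ell,1/2-O(\sqrt{\alpha/\ell}))$-list decodable for all $\ell\le L$. It
asks whether they satisfy RIP of order $\Omega(L)$ with constant
$O(\alpha)$. Theorem~\ref{thm:main} supplies the lower inequality for a
subcode. We now show that the upper inequality fails, even if we may both
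expurgate the code and puncture or reweight its coordinates.

\begin{thm}\label{thm:neg}
Let $\theta\in(0,1)$ and $L\ge2$, and let $N$ be sufficiently large.
There is a code $\C$ of size $N$ and length $n\le5L\ln N$ with the
following properties.
\begin{enumerate}
\item It is $(\ell,1/2-2/\sqrt\ell)$-list decodable for all $\ell\le L$.
\item For every subcode $\C'$ of size at least $N^\theta$, every
probability distribution $\mu$ on $[n]$, and every $k\le L$, some
$k$-sparse unit vector $x\in\R^{\C'}$ satisfies, for all $p\ge1$,
\[
\E_{i\sim\mu}|F_x(i)|^p=\Omega\big(k^{p/2}/\sqrt L\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
We use a random concatenated code. Put $q:=\lceil N^{\theta/2}\rceil$,
$a:=\lceil8/\theta\rceil$, $t:=a\lceil\sqrt L\rceil$,
$m:=\lceil4L(\ln N)/t\rceil$ and $n:=tm$. For $j\in[t]$, choose a map
$h_j\colon[N]\to[q]$ and words $b_{j,1},\dots,b_{j,q}\in\{\pm1\}^m$, all
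uniformly and independently. The codeword $c_u$ has $t$ blocks, of which
the $j$th is $b_{j,h_j(u)}$. Two given codewords coincide with
probability at most $(1/q+2^{-m})^t\le2^tN^{-5}$. So all are distinct
with probability $1-o(1)$.

Fix $S\subseteq[N]$ of size $\ell\le L$, and let
$d_j:=\ell-|h_j(S)|$. Reveal the $t\ell$ values $h_j(u)$, $u\in S$, one
at a time. Each repeats an earlier value of the same map with probability
at most $L/q$. For large $N$,
\[
\Pr\Big[\sum_jd_j\ge a\ell\Big]\le(tL^2/q)^{a\ell}
\le q^{-a\ell/2}\le N^{-2\ell}.
\]
Now condition on the maps. Let $g$ be the function whose $j$th block is
$\sum_{v\in h_j(S)}b_{j,v}$. Then $\E|g|_1\le\sqrt\ell$. The quantity
$|g|_1$ depends on at most $n\ell$ independent signs, and each of them
affects it by at most $2/n$. By the bounded differences inequality, it
exceeds $2\sqrt\ell$ with probability at most $e^{-n/2}\le N^{-2\ell}$.

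By a union bound, with probability $1-o(1)$ every such $S$ satisfies
\[
\Big|\sum_{u\in S}c_u\Big|_1\le|g|_1+\frac1t\sum_jd_j
\le2\sqrt\ell+\frac{a\ell}t\le3\sqrt\ell .
\]
If $\ell$ codewords had inner product at least $4/\sqrt\ell$ with one
word, the left-hand side would be at least $4\sqrt\ell$. This proves the
first property.

For the second, some block $j$ has $\mu$-measure at least $1/t$. Since
$N^\theta\ge Lq$, some $k$ words of $\C'$ share their value of $h_j$. Let
$x$ equal $1/\sqrt k$ on these words and zero elsewhere. Then
$|F_x|=\sqrt k$ throughout block $j$, and the expectation is at least
$k^{p/2}/t$.
\end{proof}

For $p=2$ and $k=\Omega(L)$, a sparse unit vector is stretched to length
$\Omega(L^{1/4})$, while $\alpha$ is an absolute constant. The answer to
the question is therefore negative. More precisely, with $\eps=2/\sqrt L$
the theorem matches Theorem~\ref{thm:main}(b). For each $p\in[1,2]$, the
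largest sparsity at which list decoding guarantees a subcode with
$\Omega(\|x\|)\le|F_x|_p\le O(\|x\|)$ is thus of order $\eps^{-2/p}$.

Expurgation cannot be dropped from Theorem~\ref{thm:main}. Adding the
negation of a codeword raises the list size by at most one and creates a
$2$-sparse kernel vector. For part (c), even the polynomial loss in size
is necessary. To see this, take the Hadamard code of size $N$, which is
list decodable with $L=O(1/\eps^2)$ for every $\eps$, and let
$2^d(1-\theta)<1$. By repeated use of Cauchy--Schwarz, a subcode of
density $\kappa$ contains at least $\kappa^{2^d}N^{d+1}$ parametrized
affine cubes of dimension $d$. At most $2^dN^d$ of these are degenerate.
If $\kappa$ is a fixed multiple of $N^{\theta-1}$ and $N$ is large, the
subcode therefore contains a $d$-dimensional affine subspace. The unit
vector that is constant on this subspace has $|F_x|_1=2^{-d/2}$. So the
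constant in (c) must tend to zero as $\theta\to1$.

\section{Conclusion}\label{sec:concl}

If an arbitrarily small fraction of the rate may be given up, then
$L$-wise distance is equivalent to RIP, and list decodability is
equivalent to the analogous property from $\ell_2$ to $\ell_1$, in both
cases up to constant factors. The second property is strictly weaker than
the first, yet it supports sparse recovery at the same order of sparsity.

The main question left open is whether the subcodes can be found
deterministically for interesting families of codes. This would turn
Corollary~\ref{cor:cs} into a reduction between explicit constructions,
and would complement the direct approaches to explicit RIP matrices in
\cite{BDFKK,KM}. We also do not know whether Theorem~\ref{thm:avg} and
Theorem~\ref{thm:main}(a) hold for subcodes of size $N/(kL)^{O(1)}$, or
what can be guaranteed when a linear code must be expurgated to a linear
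subcode.

\begin{thebibliography}{99}

\bibitem{CRT} E.~Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal
recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure
Appl. Math.}, vol.~59, 2006.

\bibitem{Che} M.~Cheraghchi, ``Coding-theoretic methods for sparse
recovery,'' arXiv:1110.0279, 2011.

\bibitem{CGV} M.~Cheraghchi, V.~Guruswami, and A.~Velingker,
``Restricted isometry of Fourier matrices and list decodability of random
linear codes,'' \emph{SIAM J. Comput.}, vol.~42, 2013.

\bibitem{Woo} M.~Wootters, ``On the list decodability of random linear
codes with large error rates,'' in \emph{Proc. STOC}, 2013;
arXiv:1302.2261.

\bibitem{Gur} V.~Guruswami, ``Linear-algebraic list decoding of folded
Reed--Solomon codes,'' in \emph{Proc. CCC}, 2011.

\bibitem{Mau} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de
B.~Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole
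Polytechnique, 1980--1981.

\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and
D.~Kutzarova, ``Explicit constructions of RIP matrices and related
problems,'' \emph{Duke Math. J.}, vol.~159, 2011.

\bibitem{ALPT} R.~Adamczak, A.~Litvak, A.~Pajor, and
N.~Tomczak-Jaegermann, ``Restricted isometry property of matrices with
independent columns and neighborly polytopes by random sampling,''
\emph{Constr. Approx.}, vol.~34, 2011.

\bibitem{MP} S.~Mendelson and G.~Paouris, ``On the singular values of
random matrices,'' \emph{J. Eur. Math. Soc.}, vol.~16, 2014.

\bibitem{GLPT} O.~Gu\'edon, A.~Litvak, A.~Pajor, and
N.~Tomczak-Jaegermann, ``On the interval of fluctuation of the singular
values of random matrices,'' \emph{J. Eur. Math. Soc.}, vol.~19, 2017.

\bibitem{Tik} K.~Tikhomirov, ``Sample covariance matrices of
heavy-tailed distributions,'' \emph{Int. Math. Res. Not.}, 2018;
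arXiv:1606.03557.

\bibitem{LM} G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak
moment assumptions,'' \emph{J. Eur. Math. Soc.}, vol.~19, 2017.

\bibitem{Pis} G.~Pisier, ``Grothendieck's theorem, past and present,''
\emph{Bull. Amer. Math. Soc.}, vol.~49, 2012.

\bibitem{GHSZ} V.~Guruswami, J.~H{\aa}stad, M.~Sudan, and D.~Zuckerman,
``Combinatorial bounds for list decoding,'' \emph{IEEE Trans. Inf.
Theory}, vol.~48, 2002.

\bibitem{KM} C.~K\"ummerle and D.~G.~Mixon, ``Explicit restricted
isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.

\end{thebibliography}

\end{document}
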